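\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}

\title{The Global Minimizing Path of Heat Kernel Regularization:\\ Nondegeneracy and Polynomially Many Switches after a Linear Tilt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian continuation tries to reach a minimizer of $f$ by following minimizers of its heat flow $P_tf$ as $t$ decreases. There are two obstructions: the Hessian may degenerate, and the global minimizer may jump. We show that one arbitrarily small linear perturbation of $f$, the same at all scales, removes the first and controls the second. Let $f$ be any Borel function with at least quadratic and at most polynomial growth. For almost every $v$, every local minimizer of $P_t(f-v\cdot x)$ is nondegenerate at every $t>0$, and the global minimizers form a canonical piecewise analytic solution of the continuation equation. For Gaussian $v$ with covariance $\sigma^2I$, the norm of the inverse Hessian, the length of this path and its number of jumps on $[\tau,1/\tau]$ are, with high probability, polynomial in the dimension, $1/\sigma$, $1/\tau$ and the growth constant of $f$. If $f$ is locally H\"older continuous, the path has finite length down to $t=0$. Without the perturbation, the Hessian can be singular for all $t$, and a quartic polynomial can produce exponentially many jumps. Nondegeneracy fails for general homotopies; its proof uses a concavity property that comes from the heat equation.
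\end{abstract}

\section{Introduction}
A standard way to minimize a rough or nonconvex function $f:\R^n\to\R$ is to smooth it and then remove the smoothing gradually. Heat kernel regularization uses the family
\[
(P_tf)(x):=\int_{\R^n}G_t(x-y)f(y)\,dy,\qquad G_t(y):=(4\pi t)^{-n/2}e^{-|y|^2/4t}.
\]
As long as the Hessian is positive definite, a minimizer $x_t$ of $P_tf$ moves according to the continuation equation
\begin{equation}\label{eq:cont}
\dot x_t=-\bigl(\nabla^2P_tf(x_t)\bigr)^{-1}\,\nabla\Delta P_tf(x_t).
\end{equation}
Global analyses of this method, such as \cite{MF,HLS}, assume that the minimizers at different scales are suitably linked to one another. It is natural to ask how much of this structure is automatic.

Jo \cite{Jo} answered the local form of this question. If $f$ has a unique minimizer and behaves near it like $\sum_i|x_i|^a$ with $1\le a\le2$, then, under growth conditions, the global minimizers of $P_tf$ are nondegenerate for small $t$. That paper also identifies what can go wrong at larger scales: a branch may lose nondegeneracy, or it may be overtaken by another branch. Its Section~5 asks for a global theory of branch selection, with piecewise smooth paths and switching times, and for results on other local profiles, including $a<1$.

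The objective of the present paper is to give such a theory with no convexity, smoothness or profile assumption. For $f$ itself this is impossible. The unique minimizer can be degenerate at every scale (Example~\ref{ex:degenerate}), and the number of switches can be exponential in $n$ (Example~\ref{ex:exponential}). We show that both phenomena disappear when $f$ is replaced by
\[
f_v(x):=f(x)-v\cdot x
\]
for a typical vector $v$, which may be arbitrarily small. The tilt $v$ does not depend on $t$, so the resulting family is still the heat flow of a single objective. There are three main results.

\medskip\noindent{\bf 1. Nondegeneracy at all scales and a canonical path (Theorem~\ref{thm:path}).}
For almost every $v$, no local minimizer of $P_tf_v$ is degenerate at any $t>0$. The global minimizer is unique outside a locally finite set of switching times, and between them it is an analytic solution of \eqref{eq:cont}. As $t$ decreases through a switching time, the path jumps to the tied minimizer with the largest Laplacian.

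\medskip\noindent{\bf 2. Polynomial bounds (Theorem~\ref{thm:poly}).}
Suppose $|x|^2-A\le f\le A(1+|x|^m)$ and $v\sim N(0,\sigma^2I)$. With probability at least $1-\beta$, the number of switches, the length of the path and the norm of the inverse Hessian on $[\tau,1/\tau]$ are all at most
\[
\Bigl(\frac{2nA}{\sigma\tau\beta}\Bigr)^{C(m)} .
\]
The exponent does not depend on the dimension, although $P_tf$ may have exponentially many local minima.

\medskip\noindent{\bf 3. Finite length down to $t=0$ (Theorem~\ref{thm:length}).}
If $f$ is locally $\alpha$-H\"older, the part of the path with $t<\tau$ has average length $O(\tau^{\alpha/4})$, jumps included. The path ends at a minimizer of $f_v$. At a sharp minimum, such as a cusp with $a\le1$, the endpoint is the exact minimizer of $f$ when $v$ is small.

\medskip
Earlier genericity results are of two kinds. For a single smooth function, Sard's theorem shows that almost every tilt makes all critical points nondegenerate; see \cite{SR} for the constrained case. This treats almost every $t$, whereas \eqref{eq:cont} breaks down at a single bad time. For one-parameter families, Jongen, Jonker and Twilt \cite{JJT} classified the generic singularities of critical points, and Damon \cite{Damon} did so within the class of solutions of the heat equation. There, genericity refers to a function space, and no bounds are given. The recent paper \cite{ARS} uses linear perturbations to obtain generic properties of the critical sets of time-dependent energies. For a general family, however, a time-independent tilt cannot remove degenerate global minimizers (Example~\ref{ex:general}).

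Our polynomial bounds belong to smoothed analysis \cite{ST}. The closest precedents we know concern linear objectives on discrete sets \cite{BV,NKBM,RT}, and the stability of randomly tilted minimizers in online learning \cite{AGH,SN}. The latter controls the expected distance travelled by a minimizer. It gives no control of degeneracy, or of the number of jumps, which could a priori be arbitrarily small.

The main difficulty is a minimizer with one almost flat direction, along which the gradient changes at a definite rate in time. In Example~\ref{ex:general} such minimizers sweep out an open set of tilts. Near such a point we use the flat coordinate and the components of $\nabla P_tf$ as coordinates on space-time. All of them solve the heat equation. It follows that a function comparable to the smallest eigenvalue is strictly concave in some direction in these coordinates, and this confines the bad tilts to a thin set (Proposition~\ref{prop:fast}). The differential inequality used here is the one behind the constant rank theorems for convex solutions \cite{CF,BG}. We use it without convexity. To avoid a loss exponential in $n$, we expose the tilt in two stages, the first of which confines all minimizers to polynomially many small balls.

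\section{Definitions}
We write $|\cdot|$ for the Euclidean norm and $B(z,r)$ for a closed ball. The operators $\nabla$, $\nabla^2$ and $\Delta$ act on the space variable. The derivative of order $j$ in all variables is $D^j$, with its operator norm.

\begin{definition}\label{def:adm}
A Borel function $f:\R^n\to\R$ is \emph{admissible}, with constants $A\ge1$ and $m\ge2$, if
\[
|x|^2-A\le f(x)\le A(1+|x|^m)\qquad\text{for all }x\in\R^n.
\]
\end{definition}

These are the two growth conditions of \cite{Jo}, with the lower bound relaxed by a constant. Note that $P_tf_v(x)=P_tf(x)-v\cdot x$.

\begin{definition}\label{def:switch}
The set $S_v$ of \emph{switching times} consists of all $t>0$ at which $P_tf_v$ has more than one global minimizer. For $t\notin S_v$ the minimizer is denoted by $x_t$. The \emph{length} $\cL(v;I)$ on an open interval $I$ is the supremum of $\sum_i|x_{t_i}-x_{t_{i-1}}|$ over finite increasing sequences in $I\setminus S_v$. It includes the jumps.
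\end{definition}

The central estimate is local, and uses the following setting.

\begin{definition}\label{def:regular}
Let $K\ge\max\{10,n\}$. A triple $(u,J,\Omega)$ is \emph{$K$-regular} if $J$ is a compact interval of length at most $K$, $\Omega\subset B(0,K)$ is a closed ball in $\R^n$, $u$ is a smooth solution of $u_t=\Delta u$ near $J\times\Omega$, and
\[
\|D^ju\|\le K\quad\text{on }J\times\Omega,\qquad 1\le j\le5 .
\]
Its \emph{contact set} $\cC$ consists of the points $z=(t,x)$ such that $B(z,1/K)\subset J\times\Omega$ and $x$ minimizes $x'\mapsto u(t,x')-\nabla u(z)\cdot x'$ over $\Omega$.
\end{definition}

The set $\cC$ is compact. For $\cB\subset\cC$, the image $\nabla u(\cB)$ is the set of tilts that have a minimizer in $\cB$ at some time. We denote the eigenvalues of $\nabla^2u$ by $\lambda_1\le\lambda_2\le\cdots$, with $\lambda_2=+\infty$ if $n=1$. On $\cC$ we have $\lambda_1\ge0$.

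\begin{definition}\label{def:thin}
A compact set $Y\subset\R^n$ is \emph{$\mu$-thin} if there is a direction such that every line in that direction meets $Y$ in a set of one-dimensional measure at most $\mu$.
\end{definition}

By Fubini's theorem, a Gaussian vector with covariance $\rho^2I$ and any mean lies in a $\mu$-thin set with probability at most $\mu/\rho$.

\section{Examples}
The first two examples show that the tilt is needed. The third shows that the heat equation is needed.

\begin{example}\label{ex:degenerate}
On $\R^2$ let $f(0)=0$ and $f(x)=|x|^2+8x_2^4/|x|^2$. This function is homogeneous of degree two, and $|x|^2\le f\le9|x|^2$. With the harmonic polynomial $Y=\operatorname{Re}(x_1+ix_2)^4=|x|^4-8x_2^2|x|^2+8x_2^4$, we have $f=8x_2^2+Y/|x|^2$. Completing the square and using the mean value property gives
\[
P_t\bigl(Ye^{-s|\cdot|^2}\bigr)(x)=(1+4ts)^{-5}\,Y(x)\,e^{-s|x|^2/(1+4ts)} .
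\]
Integrating over $s>0$ and changing variables, we obtain
\[
P_tf=16t+8x_2^2+Y\psi_t,\qquad \psi_t(x):=\int_0^{1/4t}(1-4ts)^3e^{-s|x|^2}\,ds .
\]
For $x\neq0$ we have $0<\psi_t<|x|^{-2}$, and therefore
\[
P_tf-16t=8x_2^2\bigl(1-|x|^2\psi_t\bigr)+\bigl(|x|^4+8x_2^4\bigr)\psi_t>0 .
\]
So the origin is the unique global minimizer for every $t>0$. Its Hessian is $\operatorname{diag}(0,16)$ for every $t>0$.
\end{example}

\begin{example}\label{ex:exponential}
For $n\ge2$ let $c=(2^{-1},\dots,2^{-n})$ and $f(x)=\sum_i(x_i^2-7)^2+(c\cdot x-1)^2$. This function is admissible with $m=4$ and $A=O(n)$. Up to a function of $t$ alone, $P_tf$ equals
\[
\sum_i\bigl(x_i^2-a(t)^2\bigr)^2+(c\cdot x-1)^2,\qquad a(t):=\sqrt{7-6t}.
\]
On $[1/2,1]$ the number $a(t)$ decreases from $2$ to $1$. As $s$ ranges over $\{\pm1\}^n$, the number $c\cdot s$ takes each odd multiple of $2^{-n}$ in $(-1,1)$ exactly once. The minimum of the displayed function is thus at most $4^{1-n}<a(t)^4$, so no global minimizer has a zero coordinate. For each of the $2^{n-2}$ sign vectors with $c\cdot s>1/2$, there is a time at which $a(t)\,c\cdot s=1$, and then $a(t)s$ is the unique minimizer. Every path of global minimizers must visit these $2^{n-2}$ orthants. It has at least $2^{n-2}-1$ discontinuities, and its length is exponential in $n$.
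\end{example}

\begin{example}\label{ex:general}
The family $u(t,x)=x^4-(t-1)x$ is analytic, and strictly convex in $x$, but is not a heat flow. For every $v<1$, the minimizer of $u(t,x)-vx$ is degenerate at $t=1-v$, and its velocity there is infinite.
\end{example}

\section{Main results}
In Sections~\ref{sec:loc}--\ref{sec:fast} we fix a $K$-regular triple $(u,J,\Omega)$ and let $v\sim N(0,\sigma^2I)$ with $\sigma\ge1/K$. The letter $C$ denotes absolute constants. We write $X\lesssim Y$ for $X\le K^CY$, and call a positive number \emph{small} if it is at most $K^{-C}$ for a sufficiently large $C$.

We introduce three small parameters $\ell$, $\theta$, $\eta$, in this order, and fix each in turn as an absolute negative power of $K$. Implied constants never depend on a parameter that has not yet been fixed.

\subsection{The second eigenvalue and localization}\label{sec:loc}
This subsection does not use the heat equation. For a pair of indices $I$, we write $x_I\in\R^2$ for the corresponding coordinates and $x_{I^c}$ for the others.

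\begin{lemma}\label{lem:second}
For small $\ell$, we have $\PP\bigl(v\in\nabla u(\cC\cap\{\lambda_2\le\ell^2\})\bigr)\lesssim\ell$.
\end{lemma}

\begin{proof}
We may assume $n\ge2$. Let $z=(t,x)\in\cC$ have $\lambda_2\le\ell^2$, and let $V$ be a plane on which the Hessian form is at most $\ell^2|\cdot|^2$. Put $g(h)=u(t,x+h)-u(t,x)-\nabla u(z)\cdot h$. Since $g\ge0$ for $|h|\le1/K$, Taylor's formula gives
\begin{equation}\label{eq:flat}
g(h)\le g(h)+g(-h)\le\ell^2|h|^2+K|h|^4\qquad(h\in V,\ |h|\le1/K).
\end{equation}
By the Cauchy--Binet formula, for some pair $I$ the projection $V\to\R^2$, $h\mapsto h_I$, has determinant at least $1/n$ in absolute value. Its inverse then has norm at most $n$. We say that $z$ has type $I$.

Fix $I$ and $v_{I^c}$. Consider the points $z=(t,x)$ of type $I$ with $(\nabla u(z))_{I^c}=v_{I^c}$, and attach to each of them
\[
\xi=x_I,\qquad q=(\nabla u(z))_I,\qquad b=u_t(z).
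\]
The density of $v_I$ is at most $K^2$, and there are fewer than $K^2$ pairs. It therefore suffices to show that the possible values of $q$ have area $\lesssim\ell$.

Define $U(t,\zeta)=\min\{u(t,x')-v_{I^c}\cdot x'_{I^c}:x'\in\Omega,\ x'_I=\zeta\}$, and for a point as above let $L(\zeta)=U(t,\xi)+q\cdot(\zeta-\xi)$. There is $1\le M\lesssim1$ such that, whenever $|\zeta-\xi|\le2\ell$ and $t+d\in J$,
\begin{equation}\label{eq:sandwich}
U(t,\zeta)\ge L(\zeta),\qquad U(t+d,\zeta)\le L(\zeta)+bd+E,\qquad E:=M(\ell^4+\ell|d|+d^2).
\end{equation}
The first inequality is the minimality of $x$. For the second, use the competitor $x+h$ with $h\in V$ and $h_I=\zeta-\xi$, apply \eqref{eq:flat}, and expand in time.

Group the points according to the square of side $\ell$ containing $\xi$ and the interval of length $\ell^3$ containing $t-\ell^2b$. (The last coordinate is a rescaled form of Minty's parametrization \cite{Minty}.) There are $\lesssim\ell^{-5}$ groups. Take two points of one group, the second marked by primes, with $d=t'-t\ge0$. Applying \eqref{eq:sandwich} to both gives
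\[
b'd-E\le L'(\zeta)-L(\zeta)\le bd+E
\]
on the disc of radius $\ell$ about the centre of their square. The oscillation of $L'-L$ on this disc is $2\ell|q'-q|$. Also $d+\ell^2(b-b')\le\ell^3$, by the choice of the groups. If $\ell^{-2}\ge4M$, it follows that
\[
2\ell|q'-q|\le(b-b')d+2E\le2M\ell^4+(2M+1)\ell d-\frac{d^2}{2\ell^2}\lesssim\ell^4 .
\]
Each group thus contributes area $\lesssim\ell^6$, and the total is $\lesssim\ell$.
\end{proof}

We now fix $\ell=K^{-C}$ so that the probability in Lemma~\ref{lem:second} is at most $K^{-2}$.

The next lemma is a continuous version of the isolation lemmas of \cite{MVV,BV,RT}. For $w\in\R^n$, let $\Gamma_\varepsilon(w)$ be the set of $(t,x)\in J\times\Omega$ at which $u(t,x)-w\cdot x$ is within $\varepsilon$ of its minimum over $x\in\Omega$.

\begin{lemma}\label{lem:cover}
Let $0<\varepsilon\le r\le1$ and $w\sim N(0,\sigma_1^2I)$ with $\sigma_1\ge1/(2K)$. Outside an event of probability at most $(K/r)^C\varepsilon$, the set $\Gamma_\varepsilon(w)$ is covered by at most $(K/\varepsilon)^C$ sets of diameter at most $r$.
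\end{lemma}

\begin{proof}
Choose at most $2K^2/\varepsilon$ grid times so that each $t\in J$ is within $\varepsilon/K$ of a grid time $t_j$. If $(t,x)\in\Gamma_\varepsilon(w)$, then $x$ belongs to $Z_j:=\{x:(t_j,x)\in\Gamma_{3\varepsilon}(w)\}$.

Put $a=r^2/(64n)$. Call $j$ bad if there are $x^0,x^1,x^2\in Z_j$ and a pair $I$ with $|\det(x^1_I-x^0_I,\,x^2_I-x^0_I)|\ge a$. If $j$ is not bad, every parallelogram spanned by three points of $Z_j$ has area at most $na$. Then $Z_j$ lies within $r/8$ of a line: either its diameter is less than $r/8$, or we take the line through two of its points at distance at least $r/8$. So $Z_j$ is covered by $CK/r$ balls of radius $r/4$. If no index is bad, this gives the required covering. It remains to show that a given $j$ is bad with probability at most $(K/r)^C\varepsilon^2$.

Cover $[-K,K]^2$ by a grid of closed squares of side $h=a/(100K)$. Fix $I$, condition on $w_{I^c}$, and fix squares $Q_0,Q_1,Q_2$ that contain the projections of some triple in $\Omega$ with determinant at least $a$ in absolute value. There are at most $(K/r)^C$ choices of $I$ and the squares. Let $c_k$ be the centres. The matrix $T$ with rows $c_1-c_0$ and $c_2-c_0$ has $|\det T|\ge a/2$ and $\|T\|\le4K$. For $q=w_I$ put
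\[
m_k(q)=\min\{u(t_j,x)-w\cdot x:x\in\Omega,\ x_I\in Q_k\},\qquad F=(m_0-m_1,\,m_0-m_2).
\]
Each function $m_k(q)+q\cdot c_k$ is $h$-Lipschitz, so $F(q)-Tq$ is $3h$-Lipschitz. Hence $|F(q)-F(q')|\ge\frac{a}{20K}|q-q'|$. If all three squares meet the projection of $Z_j$, then both components of $F(q)$ are at most $3\varepsilon$ in absolute value. This confines $q$ to a disc of radius $CK\varepsilon/a$, which has probability at most $(K/r)^C\varepsilon^2$.
\end{proof}

\begin{proposition}\label{prop:local}
Let $\cB\subset\cC$ be compact and $0<r\le1$. Suppose that $\nabla u(\cB\cap B(z,r))$ is $\mu$-thin for every $z\in\cB$. Then
\[
\PP\bigl(v\in\nabla u(\cB)\bigr)\le K^{-2}+(K/r)^C\mu .
\]
\end{proposition}

\begin{proof}
Choose $\varepsilon=(r/K)^C$ so that the exceptional event of Lemma~\ref{lem:cover} has probability at most $K^{-3}$. Put $\rho=\varepsilon K^{-4}$, and write $v=w+w'$ with independent $w\sim N(0,(\sigma^2-\rho^2)I)$ and $w'\sim N(0,\rho^2I)$. By Chebyshev's inequality, $|w'|\le\varepsilon/(2K)$ except with probability at most $4K^{-5}$. In that case every $z\in\cC$ with $\nabla u(z)=v$ lies in $\Gamma_\varepsilon(w)$.

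Condition on a nonexceptional $w$. The set $\cB\cap\Gamma_\varepsilon(w)$ is covered by at most $(K/\varepsilon)^C$ balls $B(z,r)$ with $z\in\cB$, and these do not depend on $w'$. For each of them, the conditional probability that $v\in\nabla u(\cB\cap B(z,r))$ is at most $\mu/\rho$. A union bound finishes the proof.
\end{proof}

\subsection{One flat direction with slow drift}\label{sec:slow}
For $0<\eta\le\ell^2/4$ let
\[
\cN_\eta:=\cC\cap\{\lambda_1\le\eta,\ \lambda_2\ge\ell^2\}.
\]
On this compact set $\lambda_1$ is simple. If $e$ is a unit eigenvector for it, we call $\nu:=|e\cdot\nabla u_t|$ the \emph{drift}.

We use the inverse function theorem in the following form. Let $M\ge2$, and let $\Phi:B(z,1/M)\to\R^{n+1}$ be a map on a ball of $\R^{n+1}$ whose derivatives of orders $1$ to $4$, and also $D\Phi(z)^{-1}$, have norm at most $M$. Then $\Phi$ is injective on $B(z,M^{-3})$, the image of this ball contains $B(\Phi(z),M^{-5})$, and there the derivatives of $\Phi^{-1}$ of orders $1$ to $4$ are bounded by $M^C$. This follows from the usual contraction argument and the chain rule, and $C$ does not depend on $n$.

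Fix $\bar z\in\cN_\eta$. Rotate the space variables so that $x=(s,y)\in\R\times\R^{n-1}$, where the $s$-axis is spanned by $e(\bar z)$, and write tilts as $(v_1,p)$. If $n=1$, the variables $y$ and $p$ are absent. At $\bar z$ we have $u_{sy}=0$ and $u_{yy}\succeq\ell^2I$. On a ball of radius $\gtrsim1$ about $\bar z$ we therefore have $u_{yy}\succeq\frac12\ell^2I$, and the inverse function theorem applies to
\[
\Psi(t,s,y):=(t,s,u_y)
\]
with $M\lesssim1$. Define $h(t,s,p):=u_s\circ\Psi^{-1}$. Differentiating $u_y=p$ shows that, at corresponding points,
\begin{equation}\label{eq:schur}
h_s=\Lambda:=u_{ss}-u_{sy}u_{yy}^{-1}u_{ys},\qquad h_t=\zeta\cdot\nabla u_t,\qquad\zeta:=(1,-u_{yy}^{-1}u_{ys}).
\end{equation}
At every point of $\cN_\eta$ in this chart,
\begin{equation}\label{eq:small}
0\le\Lambda\lesssim\eta,\qquad|h_t|\lesssim\nu+\eta .
\end{equation}
Indeed, the eigenvector $e=(e_s,e_y)$ at such a point satisfies $(u_{yy}-\lambda_1I)e_y=-u_{ys}e_s$. This gives $|e_s|\gtrsim1$ and $e_s\zeta=e-(0,\lambda_1u_{yy}^{-1}e_y)$, and hence the bound on $h_t$. Moreover, $\Lambda$ is the minimum of the Hessian form over vectors with first coordinate $1$, so $0\le\Lambda\le\lambda_1/e_s^2$.

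We need an elementary case of Yomdin's quantitative Sard theorem \cite{Yomdin}, and include a proof.

\begin{lemma}\label{lem:sard}
Let $g$ be $C^3$ on a square of side at most $1$ in $\R^2$, with $\|D^2g\|,\|D^3g\|\le M$ and $M\ge1$. For $0<\kappa\le1$, the image under $g$ of $X=\{|Dg|\le\kappa^4\}$ has measure at most $CM^3\kappa$.
\end{lemma}

\begin{proof}
Cut the square into at most $4\kappa^{-2}$ squares of side at most $\kappa$. It suffices to show that each square $Q$ meeting $X$ contributes at most $CM^3\kappa^3$. If all second partial derivatives are bounded by $3M\kappa$ on $Q$, then the oscillation of $g$ on $Q$ is at most $CM\kappa^3$.

Otherwise $|\partial_i\partial_jg|\ge\kappa$ on all of $Q$ for some $i,j$. Cut $Q$ into at most $2\kappa^{-3}$ strips of width at most $\kappa^4$, parallel to the $i$th axis. At two points of $X$ in one strip, the values of $\partial_jg$ differ by at most $2\kappa^4$, so the points are within $4M\kappa^3$ of each other. By Taylor's formula, the values of $g$ at these points differ by at most $CM^3\kappa^6$. Now sum over the strips.
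\end{proof}

\begin{proposition}\label{prop:slow}
For small $\theta$ and $0<\eta\le\theta$,
\[
\PP\bigl(v\in\nabla u(\cN_\eta\cap\{\nu\le\theta\})\bigr)\le K^{-2}+K^C\theta^{1/4}.
\]
\end{proposition}

\begin{proof}
Let $\cB=\cN_\eta\cap\{\nu\le\theta\}$ and $\bar z\in\cB$. There is $r\gtrsim1$, independent of $\bar z$, $\theta$ and $\eta$, such that $B(\bar z,r)$ lies in the chart above and is mapped by $\Psi$ into the product of a square in $(t,s)$ and a ball in $p$. We can choose this product so that on it the derivatives of $h$ of orders $1$ to $3$ are $\lesssim1$.

Fix $p$. If $(v_1,p)\in\nabla u(\cB\cap B(\bar z,r))$, then by \eqref{eq:schur} and \eqref{eq:small}, $v_1$ is a value of $h(\cdot,\cdot,p)$ at a point where $|h_t|+|h_s|\lesssim\theta$. By Lemma~\ref{lem:sard}, these values have measure $\lesssim\theta^{1/4}$. So $\nabla u(\cB\cap B(\bar z,r))$ is $K^C\theta^{1/4}$-thin, and Proposition~\ref{prop:local} applies.
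\end{proof}

We now fix $\theta=K^{-C}$ so that this probability is at most $2K^{-2}$ for all $\eta\le\theta$.

\subsection{One flat direction with fast drift}\label{sec:fast}
We first show that a function of one variable is almost convex near an almost degenerate minimum.

\begin{lemma}\label{lem:quartic}
Let $0<\delta\le1$, and let $g\in C^5[-2\delta,2\delta]$ satisfy $g\ge g(0)=0$, $g''(0)\le M\delta^3$ and $|g^{(4)}|,|g^{(5)}|\le M$. Then
\[
g''\ge-CM\delta^3\quad\text{and}\quad|g'|\le CM\delta^3\qquad\text{on }[-\delta,\delta].
\]
\end{lemma}

\begin{proof}
Let $as^2+bs^3+c_0s^4$ be the Taylor polynomial of $g$, so that $0\le a\le M\delta^3$. Put $c=c_0+M\delta$. The remainder is at most $M\delta s^4$, so $q(s)=a+bs+cs^2$ is nonnegative on $[-2\delta,2\delta]$. For $|s|\le\delta$,
\[
g''(s)=2a+6bs+12cs^2+O(M\delta^3)=3q(2s)-a+O(M\delta^3),
\]
which proves the first bound. From $q(\pm\delta)\ge0$ we get $|b|\le CM\delta$. The second bound then follows from $g'(s)=2as+3bs^2+O(M\delta^3)$.
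\end{proof}

\begin{proposition}\label{prop:fast}
For small $\eta$,
\[
\PP\bigl(v\in\nabla u(\cN_\eta\cap\{\nu\ge\theta\})\bigr)\le K^{-2}+K^C\eta^{1/6}.
\]
\end{proposition}

\begin{proof}
Put $\delta=\eta^{1/3}$ and $\cB=\cN_\eta\cap\{\nu\ge\theta\}$. Fix $\bar z\in\cB$, and use the notation of Section~\ref{sec:slow}. By Proposition~\ref{prop:local}, it suffices to find $r\gtrsim1$, independent of $\bar z$ and $\eta$, such that $\nabla u(\cB\cap B(\bar z,r))$ is $K^C\delta^{1/2}$-thin.

\medskip\noindent\emph{Step 1: a strict supersolution.}
Let $F=\Lambda-\Lambda^2$. The function $u_{ss}$ solves the heat equation, and $u_{sy}(\bar z)=0$. Hence at $\bar z$ we have $\nabla\Lambda=\nabla u_{ss}$ and
\[
(\partial_t-\Delta)\Lambda=2\sum_{k=1}^n(\partial_ku_{sy})\,u_{yy}^{-1}\,(\partial_ku_{ys})\ge\frac2K\sum_{k=1}^n|\partial_ku_{sy}|^2 .
\]
Also $\Lambda(\bar z)=\lambda_1\le1/4$ and $|\Delta u_s(\bar z)|=|u_{st}(\bar z)|\ge\theta$. So, at $\bar z$,
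\begin{equation}\label{eq:super}
(\partial_t-\Delta)F=(1-2\Lambda)(\partial_t-\Delta)\Lambda+2|\nabla\Lambda|^2
\ge\frac1K\sum_{j,k}(\partial_j\partial_ku_s)^2\ge\frac{(\Delta u_s)^2}{nK}\ge\frac{\theta^2}{K^2}.
\end{equation}

\noindent\emph{Step 2: a direction of concavity.}
Define $\Theta(t,s,y)=(s,\nabla u)\in\R\times\R^n$. Its derivative at $\bar z$ is
\[
(\dot t,\dot s,\dot y)\mapsto\bigl(\dot s,\ u_{st}\dot t+\lambda_1\dot s,\ u_{yt}\dot t+u_{yy}\dot y\bigr),
\]
which has an inverse of norm $\lesssim1$. Thus $\widetilde F=F\circ\Theta^{-1}$ is defined on a ball $\mathcal U$ of radius $\gtrsim1$ about $\Theta(\bar z)$, and its derivatives of orders $1$ to $3$ are $\lesssim1$. Every component of $\Theta$ solves the heat equation. The first-order terms in the chain rule therefore cancel, leaving
\[
(\Delta-\partial_t)F=\sum_{k=1}^nD^2\widetilde F[\partial_k\Theta,\partial_k\Theta].
\]
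By \eqref{eq:super}, for some $k$ the vector $d=\partial_k\Theta(\bar z)$ satisfies $D^2\widetilde F[d,d]\le-\theta^2/K^3$ at $\Theta(\bar z)$. Since $|d|\lesssim1$ and $\|D^2\widetilde F\|\lesssim1$, half of this bound holds for all vectors in a ball of radius $\gtrsim1$ about $d$. Choose one whose $\R^n$-component has length $\gtrsim1$, and rescale it. After shrinking $\mathcal U$, we obtain a vector $(a,w)\in\R\times\R^n$ with $|w|=1$ and $|a|\lesssim1$, and a number $\kappa\gtrsim1$, such that
\begin{equation}\label{eq:concave}
D^2\widetilde F[(a,w),(a,w)]\le-\kappa\qquad\text{on }\mathcal U.
\end{equation}
Choose $r\gtrsim1$ so that $B(\bar z,2r)$ lies in both charts $\Psi$ and $\Theta$, is mapped into the concentric halves of the balls on which their inverses are defined, and has $|\Lambda|\le1/2$. None of these bounds depends on $\bar z$ or $\eta$.

\medskip\noindent\emph{Step 3: the consequence of minimality.}
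We claim that there is $M\lesssim1$ with the following property. If $z\in\cB\cap B(\bar z,r)$ and $\Theta(z)=(s,\omega)$, then
\begin{equation}\label{eq:fibre}
\widetilde F(s,\omega)\le M\delta^3,\qquad\widetilde F(s',\omega)\ge-M\delta^3\quad\text{whenever }|s'-s|\le\delta .
\end{equation}
The first inequality follows from \eqref{eq:small}. For the second, write $z=(t,x)$ and $\omega=(\omega_1,p)$, and consider the curve $z(\xi)=(t,x(\xi))=\Psi^{-1}(t,s+\xi,p)$ for $|\xi|\le2\delta$. It stays in $B(\bar z,2r)$ because $\delta$ is small. Since $z\in\cC$, the function
\[
g(\xi)=u(z(\xi))-u(z)-\omega\cdot(x(\xi)-x)
\]
is nonnegative. Along the curve $u_y=p$, so $g'(\xi)=h(t,s+\xi,p)-\omega_1$ and $g''(\xi)=\Lambda(z(\xi))$. By \eqref{eq:small} and Lemma~\ref{lem:quartic}, for $|\xi|\le\delta$ we have $F(z(\xi))\ge-K^C\delta^3$ and $|g'(\xi)|\lesssim\delta^3$. Now $\Theta(z(\xi))=(s+\xi,\omega_1+g'(\xi),p)$, and $\widetilde F$ is $K^C$-Lipschitz. This proves \eqref{eq:fibre}.

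\medskip\noindent\emph{Step 4: three points on a line.}
Fix a line $\{\omega_0+\xi w:\xi\in\R\}$ in $\R^n$. Consider the pairs $(\xi,s)$ for which $(s,\omega_0+\xi w)\in\Theta(\cB\cap B(\bar z,r))$. The numbers $s-a\xi$ lie in an interval of length $\lesssim1$. We divide the pairs into $\lesssim\delta^{-1}$ groups, in each of which $s-a\xi$ varies by at most $\delta$.

Take three pairs $(\xi_i,s_i)$ of one group with $\xi_1<\xi_2<\xi_3$, and put
\[
\psi(\xi)=\widetilde F\bigl(s_2+a(\xi-\xi_2),\ \omega_0+\xi w\bigr),\qquad\xi_1\le\xi\le\xi_3 .
\]
At $\xi=\xi_i$ the first argument is within $\delta$ of $s_i$. In particular, the whole segment lies in $\mathcal U$. By \eqref{eq:fibre}, $\psi(\xi_1),\psi(\xi_3)\ge-M\delta^3$ and $\psi(\xi_2)\le M\delta^3$. By \eqref{eq:concave}, $\psi''\le-\kappa$. Comparing $\psi$ with its chord gives
\[
\frac\kappa2(\xi_2-\xi_1)(\xi_3-\xi_2)\le2M\delta^3 .
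\]
Every $\xi$ in a group is therefore within $K^C\delta^{3/2}$ of the infimum or the supremum of $\xi$ over that group. Summing over the groups, the line meets $\nabla u(\cB\cap B(\bar z,r))$ in a set of measure $\lesssim\delta^{1/2}$.
\end{proof}

\begin{theorem}\label{thm:core}
There is an absolute constant $C_0$ such that, for every $K$-regular triple and $v\sim N(0,\sigma^2I)$ with $\sigma\ge1/K$,
\[
\PP\bigl(\text{there is }z\in\cC\text{ with }\nabla u(z)=v\text{ and }\lambda_1(z)\le K^{-C_0}\bigr)\le\frac1K .
\]
\end{theorem}

\begin{proof}
Fix $\eta=K^{-C_0}\le\theta$ so that the probability in Proposition~\ref{prop:fast} is at most $2K^{-2}$. A point of $\cC$ with $\lambda_1\le\eta$ either has $\lambda_2\le\ell^2$ or lies in $\cN_\eta$. By Lemma~\ref{lem:second} and Propositions~\ref{prop:slow} and~\ref{prop:fast}, the total probability is at most $5K^{-2}\le1/K$.
\end{proof}

\subsection{The global minimizing path}
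From now on $f$ is admissible and $u(t,x)=P_tf(x)$. This function is real analytic on $(0,\infty)\times\R^n$ and solves the heat equation.

\begin{lemma}\label{lem:apriori}
There is $C=C(m)$ such that the following hold for $0<\tau\le1$, $R\ge1$ and $t\in[\tau/2,2/\tau]$.
\begin{enumerate}
\item[(a)] The function $P_tf_v$ has a global minimizer, and each one satisfies $|x|\le|v|+(2nA/\tau)^C$. For $t\le1$, each one satisfies $|x|\le|v|+(2nA)^C$.
\item[(b)] $\|D^ju(t,x)\|\le(2nAR/\tau)^C$ for $|x|\le R$ and $1\le j\le5$.
\end{enumerate}
\end{lemma}

\begin{proof}
A standard Gaussian vector $\xi\in\R^n$ satisfies $\EE|\xi|^k\le(n+k)^{k/2}$, so $u(t,0)\le A\bigl(1+(2t(n+m))^{m/2}\bigr)$. Since $u(t,x)\ge|x|^2-A$, minimizers exist and satisfy $|x|^2-|v||x|\le A+u(t,0)$. This gives (a). For (b), differentiate under the integral and use the same moments, together with
\[
\|D^jG_t(y)\|\le C(1+t^{-1})^5\bigl(n+|y|^2/t\bigr)^5G_t(y)\qquad(j\le5).\qedhere
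\]
\end{proof}

\begin{theorem}\label{thm:path}
Let $f$ be admissible. For Lebesgue almost every $v\in\R^n$ the following hold.
\begin{enumerate}
\item[(i)] For every $t>0$, every local minimizer of $P_tf_v$ has a positive definite Hessian.
\item[(ii)] The set $S_v$ is locally finite in $(0,\infty)$. On its complement, $t\mapsto x_t$ is real analytic and solves \eqref{eq:cont}.
\item[(iii)] At $t_*\in S_v$ there are finitely many global minimizers, and their values of $\Delta P_{t_*}f$ are distinct. As $t\uparrow t_*$, $x_t$ tends to the one with the largest value. As $t\downarrow t_*$, it tends to the one with the smallest.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a compact interval $J\subset(0,\infty)$ and a ball $\Omega$, both with rational data. The triple $(u,J,\Omega)$ is $K$-regular for all large $K$. Let $\cC_K$ be its contact set and $Y_K=\nabla u(\cC_K\cap\{\lambda_1=0\})$. The sets $Y_K$ increase with $K$, and by Theorem~\ref{thm:core} the standard Gaussian measure of $Y_K$ is at most $1/K$. Hence they are all null. Any local minimizer of $P_tf_v$ gives a point of $\cC_K$ for some rational $J$ and $\Omega$ and some integer $K$. This proves (i).

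Next we consider ties. Near a point where $\nabla^2u\succ0$, the equation $\nabla u(t,x)=v$ has a unique analytic solution $X(t,v)$. Its energy $E(t,v)=u(t,X)-v\cdot X$ satisfies
\[
\nabla_vE=-X,\qquad\partial_tE=\Delta u(t,X).
\]
The second relation is the energy identity of \cite[Lemma~4.10]{Jo}. Countably many such local solutions account for all points where $\nabla^2u\succ0$. For two of them, consider the open set where both are defined and $X\ne X'$. There $\{E=E'\}$ is a smooth hypersurface, since $\nabla_v(E-E')\ne0$. Its projection to $v$ is singular exactly where $\partial_tE=\partial_tE'$. By Sard's theorem, for almost every $v$ and all $t$, two distinct nondegenerate local minimizers of $P_tf_v$ with the same value have different Laplacians.

Fix $v$ outside these null sets, and let $t_*>0$. The global minimizers at $t_*$ form a compact set of isolated points, so there are finitely many. Each extends to an analytic branch, which solves \eqref{eq:cont}. By Lemma~\ref{lem:apriori}(a) and compactness, all global minimizers at nearby times lie on these branches. The branch energies agree at $t_*$ and have distinct derivatives there, namely the Laplacians. Just after $t_*$, the branch with the smallest derivative is the only optimal one. Just before $t_*$, the branch with the largest derivative is. This proves (ii) and (iii).
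\end{proof}

In \cite[Theorem~4.12]{Jo}, a branch with a finite limit can terminate only by losing nondegeneracy. After a tilt, this cannot happen while the branch is optimal.

\begin{corollary}\label{cor:terminal}
Let $v$ be as in Theorem~\ref{thm:path}. Let $y_t$ be a branch of local minimizers of $P_tf_v$ that converges to $\bar y$ at an endpoint $T\in(0,\infty)$ of its interval of definition. If it does not extend across $T$ as a nondegenerate local minimizing branch, then $\bar y$ is not a local minimizer of $P_Tf_v$, and $y_t$ is not a global minimizer for any $t$ sufficiently near $T$.
\end{corollary}

\begin{proof}
If $\bar y$ were a local minimizer, it would be nondegenerate, and the implicit function theorem would extend the branch. The last assertion follows because a limit of global minimizers is a global minimizer.
\end{proof}

\subsection{Length and number of switches}
The next lemma is related to the stability estimates of \cite{AGH,SN}. It involves only time derivatives of $u$, which is what allows us to reach $t=0$ for nonsmooth $f$.

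\begin{lemma}\label{lem:length}
Let $J=[a,b]\subset(0,\infty)$, and suppose that $|u_t|\le M_1$ and $|u_{tt}|\le M_2$ on $J\times B(0,R)$. Let $V\subset\R^n$ be a Borel set of tilts for which all global minimizers at times in $J$ lie in $B(0,R)$. Then, for $v\sim N(0,\sigma^2I)$,
\[
\EE\bigl[\mathbf 1_V(v)\,\cL(v;(a,b))\bigr]\le\Bigl(\frac{R\sqrt n}{\sigma}\Bigr)^{1/2}\bigl(2M_1|J|+M_2|J|^2\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
The function
\[
W(t,v)=\max_{|x|\le R}\bigl(v\cdot x-u(t,x)\bigr)+\tfrac12M_2t^2
\]
is jointly convex on $J\times\R^n$, being a maximum of convex functions. For fixed $t$ and almost every $v$, it is differentiable in $v$. The maximizer is then unique and equals $\nabla_vW(t,v)$, and for $v\in V$ it is $x_t$.

Fix $a<t_0<\dots<t_k<b$, and let $W^\varepsilon$ be a mollification of $W$ in $(t,v)$. Convexity gives
\[
|\partial_t\nabla_vW^\varepsilon|^2\le W^\varepsilon_{tt}\,\Delta_vW^\varepsilon .
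\]
The maximum in the definition of $W$ is $M_1$-Lipschitz in $t$ and $R$-Lipschitz in $v$. Using Gaussian integration by parts for the second estimate, we get
\[
\int_{t_0}^{t_k}W^\varepsilon_{tt}\,dt\le2M_1+M_2|J|,\qquad
\EE\,\Delta_vW^\varepsilon=\sigma^{-2}\,\EE[v\cdot\nabla_vW^\varepsilon]\le\frac{R\sqrt n}{\sigma}.
\]
By the Cauchy--Schwarz inequality, $\EE\sum_i|\nabla_vW^\varepsilon(t_i,v)-\nabla_vW^\varepsilon(t_{i-1},v)|$ is at most the claimed bound. Gradients of converging convex functions converge wherever the limit is differentiable, so Fatou's lemma gives the same bound for $W$. By Theorem~\ref{thm:path}, for almost every $v$ the length can be computed using rational times only. The result follows by monotone convergence.
\end{proof}

\begin{theorem}\label{thm:poly}
For every $m\ge2$ there is $C=C(m)$ with the following property. Let $f:\R^n\to\R$ be admissible with constants $A$ and $m$, let $\sigma,\tau,\beta\in(0,1)$, and put
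\[
Q=\Bigl(\frac{2nA}{\sigma\tau\beta}\Bigr)^{C}.
\]
If $v\sim N(0,\sigma^2I)$, then with probability at least $1-\beta$ all of the following hold.
\begin{enumerate}
\item[(i)] For every $t\in[\tau,1/\tau]$ and every global minimizer $x$ of $P_tf_v$, we have $Q^{-1}I\preceq\nabla^2P_tf(x)\preceq QI$.
\item[(ii)] $\cL(v;(\tau/2,2/\tau))\le Q$.
\item[(iii)] The interval $[\tau,1/\tau]$ contains at most $Q$ switching times.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $N=2nA/(\sigma\tau\beta)$, $J=[\tau/2,2/\tau]$ and $V=B(0,\sqrt{3n/\beta})$. Then $\PP(v\notin V)\le\beta/3$. By Lemma~\ref{lem:apriori}(a), there is $R=N^{C(m)}$ such that all global minimizers with $v\in V$ and $t\in J$ lie in $B(0,R-1)$. By Lemma~\ref{lem:apriori}(b), the triple $(u,J,B(0,R))$ is $K$-regular for some $K=N^{C'(m)}\ge\max\{1/\sigma,2/\tau,3/\beta\}$.

If $v\in V$ and $t\in[\tau,1/\tau]$, every global minimizer $x$ gives a point $(t,x)\in\cC$. By Theorem~\ref{thm:core}, outside a further event of probability at most $\beta/3$, all of them satisfy $K^{-C_0}I\preceq\nabla^2u\preceq KI$. This is (i). Lemma~\ref{lem:length} with $M_1=M_2=K$ and Markov's inequality show that $\cL(v;(\tau/2,2/\tau))\le K^5$ outside a third event of probability at most $\beta/3$. This is (ii).

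Let $x\ne x'$ be the one-sided limits of the path at a switching time $t\in[\tau,1/\tau]$. Since $\nabla u(t,x')=\nabla u(t,x)$, Taylor's formula gives
\[
K^{-C_0}|x'-x|\le|\nabla^2u(t,x)(x'-x)|\le K|x'-x|^2 .
\]
Each switch thus contributes at least $K^{-C_0-1}$ to the length, and there are at most $K^{C_0+6}$ of them.
\end{proof}

This gives a small-scale estimate that needs no local profile.

\begin{corollary}\label{cor:small}
There is $C=C(m)$ such that, for almost every $v$ and all sufficiently small $t>0$, every global minimizer of $P_tf_v$ satisfies $\nabla^2P_tf\succeq t^CI$, and $[t,1]$ contains at most $t^{-C}$ switching times.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:poly} with $\sigma=1/2$ and $\tau=\beta=2^{-j}$, and use the Borel--Cantelli lemma.
\end{proof}

\begin{theorem}\label{thm:length}
Let $f$ be admissible and locally $\alpha$-H\"older, with $0<\alpha\le1$. For every ball $V\subset\R^n$ there is $C=C(f,V)$ such that
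\[
\int_V\cL(v;(0,\tau))\,dv\le C\tau^{\alpha/4}\qquad(0<\tau\le1).
\]
In particular, for almost every $v$ the path has finite length on $(0,1)$, and it converges as $t\to0^+$ to a global minimizer $x_*$ of $f_v$.

If also $f(0)=0$ and $f\ge|x|^2$, then $|x_*|\le|v|$ and $f(x_*)\le|v|^2$. If in addition $f\ge c|x|$ near $0$ for some $c>0$, then $x_*=0$ whenever $|v|$ is sufficiently small.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:apriori}(a), all global minimizers with $v\in V$ and $t\le1$ lie in a fixed ball $B(0,R)$. For $x$ in this ball and all $y$, we have $|f(x-y)-f(x)|\le C(|y|^\alpha+|y|^m)$. Since $\int\partial_t^jG_t=0$ for $j\ge1$, scaling gives
\[
|\partial_t^ju(t,x)|\le Ct^{\alpha/2-j}\qquad(j=1,2,\ t\le1,\ |x|\le R).
\]
Apply Lemma~\ref{lem:length} with $\sigma=1$ to the overlapping intervals $I_k=(2^{-k-2}\tau,2^{-k}\tau)$, $k\ge0$. The Gaussian density is bounded below on $V$, so $\int_V\cL(v;I_k)\,dv\le C(2^{-k}\tau)^{\alpha/4}$. Summing over $k$ proves the estimate.

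A path of finite length has a limit $x_*$, and $x_*$ minimizes $f_v$ because $P_tf\to f$ locally uniformly. If $f(0)=0$, then $f(x_*)\le v\cdot x_*\le|v||x_*|$. The remaining assertions follow by comparing this with the lower bounds on $f$.
\end{proof}

\section{Discussion}
The two obstructions described in \cite{Jo} behave differently under perturbation. Degeneracy of a minimizer is removed, at all scales at once, by perturbing only $n$ parameters of the objective. Switching is stable and cannot be removed in this way. It does, however, follow a fixed rule, and with high probability it happens only polynomially often.

The results have two limits. First, they concern almost every tilt of $f$, and the examples show that they can fail for $f$ itself. Second, they describe the path but do not find it. Each arc is a well-conditioned solution of \eqref{eq:cont}, yet detecting a switch and locating its destination remain global problems. We do not obtain an efficient method for nonconvex minimization.

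Several questions remain. The exponent $C(m)$ given by the proof is large, and we have not tried to optimize it; the true order of the expected number of switches is unknown to us. A practical method follows a local branch until it terminates and then descends to a new one. Corollary~\ref{cor:terminal} shows that lower points exist arbitrarily close to the terminal point, but we have no bound on the number of such descents. Finally, the proof of Theorem~\ref{thm:core} uses the heat equation only in the first two steps of Proposition~\ref{prop:fast}. This suggests looking for similar results for other flows with a constant rank property, such as the soft-minimum homotopy of \cite{GFH}.

\section{Conclusions}
For every objective with at least quadratic and at most polynomial growth, almost every linear tilt makes all minimizers of the heat flow nondegenerate at all scales. The global minimizers then form a canonical piecewise analytic path. Under a Gaussian tilt, its conditioning, length and number of switches are polynomially bounded with high probability. For locally H\"older objectives the path has finite length down to $t=0$ and ends at a global minimizer of the tilted objective. Up to an arbitrarily small tilt, this answers the global branch selection question of \cite{Jo}.

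\end{document}
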